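# Power in Liquid Democracy Beyond a Single Proxy: Characterizing Random Walk Decay on All Delegation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossi et al. (2026) characterized Random Walk Decay centrality as a measure of power in liquid democracy, provided that every voter names at most one proxy. This paper removes that restriction. We determine exactly whose power is fixed by their five axioms, restated for several proxies, and add one ordinal axiom: of two voters who delegate identically, the more powerful one costs each non-delegating voter at least as much by suspending. For every decay factor in $(0,1)$, the six axioms are independent and characterize Random Walk Decay on all unweighted directed graphs. None of them mentions random walks, and the sixth is redundant in the single-proxy setting. The characterization extends to positive stakes, unequal shares and voter-dependent delegation probabilities, as long as every ballot passes on a fraction of power smaller than one. When several proxies are allowed, this bound is sharp.

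## 1 Introduction

In *liquid democracy*, a participant may hand their vote to a proxy, who may hand it on in turn. On platforms such as LiquidFeedback [1], a delegation is only a default, and it is suspended whenever its owner votes. A measure of power for such a platform should therefore discount support that has to pass through other participants.

Grossi, Nitsche, Papasotiropoulos, Skibski, Skowron and Wąs [4] proposed *Random Walk Decay* (RWD) centrality for this purpose. Their Theorem 4 shows that five axioms single it out on functional graphs, where each voter has at most one proxy. They leave two matters unresolved. One is whether RWD can be characterized on general graphs by axioms that are meaningful for delegation. The other is the treatment of voters who participate with different probabilities.

The closest result for general graphs is due to Wąs, Rahwan and Skibski [6], who introduced RWD and whose axioms underlie those of [4]. Their characterization uses node weights. It also assumes the *Random Walk Property*, which says, roughly, that the centrality of a node depends only on how a random walk visits it. The random walk is thus part of the hypothesis. Wąs and Skibski [7] characterized PageRank without such an assumption, on multigraphs with real node weights. Within liquid democracy, a Banzhaf-type index was axiomatized in [8], and Markov chain rules for several proxies were studied in [2, 5]. Zhang and Grossi [9] distinguished two readings of a split delegation, as a lottery and as a flow of shares.

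**Our Contributions.** *First*, we identify the voters whose power is determined by the five axioms of [4], restated for several proxies (Theorem 1). The axioms already leave power undetermined in an acyclic graph with three voters. *Second*, and this is our main result, we introduce *Suspension Monotonicity* and prove that adding it characterizes RWD on all unweighted directed graphs, for every decay factor in $(0,1)$ (Theorem 2). We assume neither node weights, the Random Walk Property, anonymity nor continuity. *Finally*, we allow a platform to prescribe its own positive stakes and ballot types, with positive transfer rates. For every such choice we decide whether the axioms have one solution, several, or none (Theorem 3). This covers voter-dependent probabilities and contains Theorem 4 of [4] as a special case.

## 2 Model and Terminology

A *delegation graph* is a finite directed graph $G=(V,E)$ whose nodes, called *voters*, come from an infinite universe. Self-loops may be allowed or forbidden, since none of our constructions creates one. If $(u,v)\in E$, then $v$ is a *proxy* of $u$ and $u$ is an *in-neighbor* of $v$. The outgoing edges of $u$ form their *ballot*.

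A voter without proxies is an *endpoint*, and any other voter is a *delegator*. Two distinct delegators with the same proxies are *twins*. We write $G^u$ for the graph in which $u$ *suspends*, that is, $G$ without the outgoing edges of $u$. A graph is *draining* if every voter is an endpoint or has a walk to one.

A *power metric* $p$ assigns a real number $p_G(v)$ to each voter $v$ of each graph $G$. Until Section 5, we fix a *decay factor* $\alpha\in(0,1)$, every voter has *stake* $s(v)=1$, and every edge has *rate* $\rho(u,v)=\alpha/\deg^+(u)$.

The *weight* of a walk $\omega=(u_0,\dots,u_k)$, $k\ge 0$, is the product of the rates of its edges. Its *value* $\operatorname{val}(\omega)$ is its weight times $s(u_0)$. A *path* is a walk without repeated voters. Random Walk Decay [6] is defined by
$$
\mathsf{RWD}_G(v)=\sum_{\substack{\omega=(u_0,\dots,u_k),\ u_k=v\\ v\notin\{u_0,\dots,u_{k-1}\}}}\operatorname{val}(\omega).
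$$

## 3 The Power Metric with Several Proxies

On functional graphs, RWD equals the *expected voting weight* (EVW) [4]. With several proxies the two differ, in line with the distinction drawn in [9].

Let every delegator independently activate at most one outgoing edge, choosing $e$ with probability $\rho(e)$. At most one active path leads from a given voter to $v$. Hence the expected number of votes that reach $v$ is
$$
\mathsf{EVW}_G(v)=\sum_{\text{paths }\gamma\text{ ending in }v}\operatorname{val}(\gamma).
$$
RWD also counts votes that go around a cycle on their way to $v$.

The difference shows when a voter suspends. Let $u$ be a delegator, $x$ an endpoint, and $h_G(u,x)$ the total weight of all walks from $u$ to $x$. Cutting each walk to $x$ at its first visit to $u$, if there is one, gives
$$
\mathsf{RWD}_G(x)-\mathsf{RWD}_{G^u}(x)=\mathsf{RWD}_G(u)\cdot h_G(u,x). \tag{1}
$$
Under RWD, the loss caused by a suspension is thus proportional to the power of the voter who suspends. Under EVW, power and loss need not even be ordered alike.

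**Example.** Let $\alpha=0.8$. Voters $a$ and $b$ both delegate to $\{c,x\}$, and the remaining edges are $(c,a)$, $(z,y)$ and $(y,b)$. Both metrics give power $2.5808$ to $a$ and $2.44$ to $b$. If $a$ suspends, both leave $x$ with $1.976$. If $b$ suspends instead, RWD leaves $x$ with about $2.059$, whereas EVW leaves $1.72$. So EVW ranks $b$ below their twin, although it is $b$ who can withdraw more support.

## 4 Axiomatic Analysis on General Graphs

We first find out how far the existing axioms reach (Section 4.1), and then complete them to a characterization (Section 4.2). Proofs are in the appendix.

### 4.1 The Reach of the Single-Proxy Axioms

We call the following five axioms *basic*. On functional graphs they are those of [4], with the constant $\alpha$ fixed.

The first says that switching between two endpoints concerns only these two.

> **Endpoint Reassignment.** Let $u,v$ be endpoints of $G$, with $(w,u)\in E$ and $(w,v)\notin E$. If $H$ results from replacing $(w,u)$ by $(w,v)$, then $p_H(u)+p_H(v)=p_G(u)+p_G(v)$, and all other voters keep their power.

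The second is the only one that needs a real adjustment, since a ballot may now name several voters. We prescribe their total gain and leave its division open.

> **Origin of Endpoint Power.** Let $u$ be an endpoint of $G$, and let $v_1,\dots,v_d$, $d\geq1$, be distinct isolated voters other than $u$. If $H$ results from $u$ delegating to $v_1,\dots,v_d$, then $\sum_i\big(p_H(v_i)-p_G(v_i)\big)=\alpha\,p_G(u)$.

The last three fix the unit, and make a voter's own ballot and other components irrelevant to their power.

> **Power of the Single User.** If $G=(\{v\},\emptyset)$, then $p_G(v)=s(v)$.

> **Lack-of-Self-Impact.** For every voter $u$ of $G$, $p_G(u)=p_{G^u}(u)$.

> **Locality.** If $H$ is a disjoint union of $G$ and another graph, then $p_H(v)=p_G(v)$ for every voter $v$ of $G$.

Call $v$ *tame* in $G$ if, for every path $(u_0,\dots,u_k)$ with $k\ge1$ and $u_k=v$, each proxy of $u_0$ is an endpoint or one of $u_1,\dots,u_k$.

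**Theorem 1.** *Let $\alpha\in(0,1)$. All power metrics that satisfy the basic axioms agree on the power of $v$ in $G$ if and only if $v$ is tame in $G$. In that case, the common value is $\mathsf{RWD}_G(v)$.*

In a functional graph every voter is tame. In contrast, $x$ is not tame in the graph with edges $(w,a)$, $(w,x)$ and $(a,x)$.

### 4.2 Axiomatic Characterization on All Graphs

Our additional axiom excludes the behavior seen in the example. Twins send their support to the same proxies, so the more powerful twin should have at least as much to withdraw.

> **Suspension Monotonicity.** If $u$ and $v$ are twins in $G$ and $p_G(u)\ge p_G(v)$, then $p_{G^u}(x)\le p_{G^v}(x)$ for every endpoint $x$ of $G$.

The axiom is ordinal and does not say how large either loss is. Its nearest relatives are two axioms for PageRank [7]: Node Redirect also concerns twins, and Edge Swap also has a comparison of centralities as its premise.

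**Theorem 2.** *Let $\alpha\in(0,1)$. On the class of all unweighted directed graphs, $\mathsf{RWD}$ is the unique power metric that satisfies the five basic axioms and Suspension Monotonicity. None of the six axioms follows from the other five.*

The proof compares a delegator $a$ with a new twin $b$ who lies on no cycle. If $b$ suspends, we recover the original graph. If $a$ suspends, all cycles through $a$ are opened and induction applies. The idea of opening cycles with a fresh node of suitable weight comes from the axiomatic work on PageRank [7]. Here node weights are unavailable, and we cannot simply give $b$ the required power. Instead, we approach it from both sides using trees of ordinary voters, and Suspension Monotonicity supplies matching upper and lower bounds.

## 5 Stakes, Shares and Individual Participation

Platforms differ in what a voter may hold and declare. A *format* consists of a nonempty set of positive stakes and a nonempty set of *ballot types*. A type is a finite nonempty multiset of labels, and different types use different labels. In a graph of the format, every voter has one of the allowed stakes, every edge has a label, and the labels on each delegator's ballot form a type.

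*Rates* assign a positive number to each label, and $\rho(e)$ denotes the rate of the label of $e$. The *total rate* $\sigma(\tau)$ of a type $\tau$ is the sum of the rates of its labels, with multiplicity. The formula of Section 2 now defines RWD for these stakes and rates, possibly with value $\infty$.

Unweighted graphs form the format with unit stakes and, for each $d\geq 1$, one type with $d$ equal labels of rate $\alpha/d$. Keeping only the types with $d\le D$ caps the number of proxies. Unequal labels describe unequal shares. Individual participation probabilities, as in [3], are obtained by giving a voter who delegates with probability $\pi>0$ a type with $d$ labels of rate $\pi/d$.

Metrics and axioms now range only over graphs of the format. A reassigned edge keeps its label, and twins must give each proxy the same label. The rates enter only through Origin of Endpoint Power, whose conclusion becomes
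$$
p_H(v_i)-p_G(v_i)=\rho(u,v_i)\,p_G(u)\qquad\text{for every } i. \tag{2}
$$
For one boundary case we also use a version of the Edge Deletion axiom of [7].

> **Upstream Locality.** If $G$ has no walk from $a$ to $x$, then $p_G(x)=p_{G^a}(x)$.

**Theorem 3.** *Fix a format and positive rates.*

*(a) If every type has size one, then $\mathsf{RWD}$ is the unique metric satisfying the basic axioms, and it also satisfies Suspension Monotonicity.*

*Suppose instead that some type has size at least two. Call a metric a solution if it satisfies the basic axioms and Suspension Monotonicity.*

*(b) If $\sigma(\tau)<1$ for every type $\tau$, then $\mathsf{RWD}$ is the unique solution.*

*(c) If $\sigma(\tau)\le1$ for every type, with equality for some type, then $\mathsf{RWD}$ is a solution, but not the only one. All solutions coincide on draining graphs, and $\mathsf{RWD}$ is the only one that satisfies Upstream Locality.*

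*(d) If $\sigma(\tau)>1$ for some type, then there is no solution.*

Part (a) with unit stakes and a single label is Theorem 4 of [4]. In that setting, the axioms are consistent even if delegation amplifies power. By part (d), once a ballot with two or more proxies is allowed, they force the rates to be probabilities.

## 6 Conclusions and Discussion

One ordinal comparison between twins extends the characterization of RWD from functional to arbitrary delegation graphs, provided that total rates are below one. The random walk is then a consequence of the axioms, and the new axiom explains why RWD, rather than EVW, is selected once the two differ.

Our argument adds voters to the graph, as does the proof in [4], and the number it adds is unbounded. We leave open whether a similar characterization holds for a fixed electorate.

## Technical Appendix

We write $R$ for $\mathsf{RWD}$. By Locality and Power of the Single User, an isolated voter has power equal to their stake, and adding one affects nobody else. We use this without further mention.

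### Auxiliary Lemmas

**Lemma 1.** *On unweighted graphs, the basic axioms imply (2) with $\rho(u,v_i)=\alpha/d$.*

*Proof.* Take $H$ as in Origin of Endpoint Power and put $g_i=p_H(v_i)-1$. It suffices to show that $g_i=g_j$ for $i\neq j$. Add an isolated voter $z$. Move the edge $(u,v_i)$ to $z$, then $(u,v_j)$ to $v_i$, and then $(u,z)$ to $v_j$. Each move sends an edge to an isolated voter and leaves its former head isolated. By Endpoint Reassignment, $v_i$ ends with power $1+g_j$. The final graph is the one we started from, so $g_i=g_j$. ∎

From now on we work in an arbitrary format with positive rates and use the form (2). By Lemma 1, this includes the setting of Theorems 1 and 2.

**Lemma 2.** *If every type has size one, or every type has total rate at most one, then $R$ is finite and satisfies the six axioms and Upstream Locality.*

*Proof.* Consider the walks from $u$ that end at their first visit to $v$. In the first case there is at most one. In the second case, their total weight is the probability that a random walk from $u$ reaches $v$, where the walk follows edge $e$ with probability $\rho(e)$ and otherwise stops. So $R$ is finite.

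Power of the Single User is immediate. The operations in Lack-of-Self-Impact, Locality and Upstream Locality do not change the walks counted for the voter in question.

An edge into an endpoint can only be the last edge of a walk. A reassignment therefore preserves the walks to third parties. It also induces a value-preserving bijection on the walks that end in either of the two endpoints. This gives Endpoint Reassignment.

In Origin of Endpoint Power, the nontrivial walks to $v_i$ in $H$ are the walks to $u$ in $G$ followed by $(u,v_i)$. This gives (2).

Finally, for twins $u,v$ and an endpoint $x$ we have
$$
h_G(u,x)=\sum_{(u,w)\in E}\rho(u,w)\,h_G(w,x)=h_G(v,x),
$$
so (1) gives Suspension Monotonicity. ∎

The next lemma extends the separation of incoming edges used in the proof of Theorem 4 of [4].

**Lemma 3.** *Let $p$ satisfy the basic axioms, and let $x$ be an endpoint of $G$. If all proxies of all in-neighbors of $x$ are endpoints, then*
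$$
p_G(x)=s(x)+\sum_{(w,x)\in E}\rho(w,x)\,p_G(w).
$$

*Proof.* For each edge $e$ leaving an in-neighbor of $x$, add an isolated voter $z_e$. Reassign these edges one at a time, each $e$ to $z_e$, and call the result $H$. By Endpoint Reassignment, the delegators keep their power. Moreover, $z_e$ gains what the former head of $e$ loses, and is unaffected by the other moves. Since $x$ is isolated in $H$,
$$
p_G(x)-s(x)=\sum_{e=(w,x)\in E}\big(p_H(z_e)-s(z_e)\big).
$$
For $e=(w,x)$, all proxies of $w$ in $H$ are isolated in $H^w$. By (2) and Lack-of-Self-Impact, the term for $e$ equals $\rho(e)\,p_{H^w}(w)=\rho(e)\,p_H(w)=\rho(e)\,p_G(w)$. ∎

### Proof of Theorem 1

We prove the statement in every format. Let $p$ satisfy the basic axioms and let $v$ be tame in $G$. We show $p_G(v)=R_G(v)$ by induction on the number of delegators in $G^v$.

Let $w$ be an in-neighbor of $v$ in $G^v$. Tameness, applied to the path $(w,v)$, shows that all proxies of $w$ are endpoints of $G^v$. In particular, no walk in $G^v$ visits $w$ twice. Every path to $w$ in $G^v$ avoids $v$ and so extends to a path to $v$. Since $v$ is an endpoint of $G^v$, it follows that $w$ is tame in $G^v$. Also, $(G^v)^w$ has fewer delegators than $G^v$.

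Lack-of-Self-Impact, Lemma 3 and the induction hypothesis now give
$$
p_G(v)=p_{G^v}(v)=s(v)+\sum_{w}\rho(w,v)\,R_{G^v}(w)=R_G(v),
$$
where $w$ ranges over the in-neighbors of $v$ in $G^v$. In the base case the sum is empty.

For the converse, consider a path $\gamma=(u_0,\dots,u_k)$. For $i<k$, let $B_i$ consist of all endpoints together with $u_{i+1},\dots,u_k$. Let $\beta(\gamma)$ be the number of indices $i<k$ for which $u_i$ has a proxy outside $B_i$. For $\theta\in(0,1]$, define
$$
p^\theta_G(v)=\sum_{\text{paths }\gamma\text{ ending in }v}\theta^{\beta(\gamma)}\operatorname{val}(\gamma).
$$
This metric clearly satisfies Locality and Power of the Single User. For the other three basic axioms, the correspondences from Lemma 2 restrict to paths, and they preserve $\beta$:

- A reassignment changes none of the sets $B_i$, and the moved edge points to an endpoint both before and after.
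- Suspension by the last voter of a path changes none of the sets $B_i$, as they all contain this voter already.
- In Origin of Endpoint Power, extending a path to $u$ by $(u,v_j)$ preserves the earlier sets $B_i$. The new index is not counted, since all proxies of $u$ are endpoints.

If $v$ is not tame, some path to $v$ has $\beta(\gamma)>0$. Then $p^\theta_G(v)$ is strictly increasing in $\theta$, so the basic axioms do not determine it. ∎

### Proof of Theorem 2

By Lemma 2, $R$ satisfies the axioms. We next prove uniqueness, in a form that also serves Theorem 3, and then independence.

A *funnel* is a graph built as follows. Take a finite tree directed toward a root $b$, with stakes and edge labels from the format. Then complete the single edge of each non-root voter to a ballot of the type containing its label, by adding edges to fresh endpoints. The root is a tame endpoint of the resulting graph $T$. By Theorem 1, every metric satisfying the basic axioms gives it power $R_T(b)$, which we call the *value* of the funnel.

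Let $A$ be the set of values of funnels. Starting from large stars, we see that $A$ is unbounded.

**Lemma 4.** *Let $a$ be a voter of $G$, and suppose that the total value $y$ of all walks ending in $a$ is finite. For every $\varepsilon>0$, the set $A$ meets both $[y-\varepsilon,y]$ and $[y,y+\varepsilon]$.*

*Proof.* Let $y_L$ be the total value of the walks of length at most $L$ that end in $a$. Form a tree with one voter for each such walk, rooted at the trivial walk. The voter $(u_0,\dots,u_k)$ has stake $s(u_0)$. If $k\ge1$, it points to $(u_1,\dots,u_k)$ by an edge with the label of $(u_0,u_1)$. Each voter of the tree contributes the value of its walk to the root, so the resulting funnel has value $y_L$.

If only finitely many walks end in $a$, then $y\in A$. Otherwise, walks of every length end in $a$. Choose $L\ge1$ with $y-y_{L-1}\le\varepsilon$, and take such a walk of length $L$. Its value $\delta$ satisfies $0<\delta\le\varepsilon$, and it is a leaf of the tree. Adding $j$ copies of this leaf shows that $y_L+j\delta\in A$ for every integer $j\ge0$. This progression starts at or below $y$ and has step at most $\varepsilon$, so it meets both intervals. ∎

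**Lemma 5.** *Let $p$ satisfy the six axioms. Then $p_G=R_G$, and in particular $R_G$ is finite, under each of the following conditions:*

1. *every type has total rate less than one;*
2. *$G$ is draining;*
3. *$p$ satisfies Upstream Locality.*

*Proof.* Call $C\subseteq V$ a *core* of $G$ if $G$ arises from a graph on $C$ by adding finitely many disjoint funnels and giving the root of each a ballot with all proxies in $C$. No edge leaves a core, and $V$ itself is a core. It therefore suffices to prove that
$$
p_G(x)=R_G(x)\qquad\text{for every core $C$ of $G$ and every } x\in C.
$$
We fix one of the three conditions and use induction on the number $m$ of delegators in $C$, over all graphs at once. Suspending a voter and attaching a funnel both keep a draining graph draining, so the condition holds for all graphs used below.

**Case 1:** $m=0$.

Each in-neighbor $w$ of $x$ is the root of a funnel $T_w$, and all its proxies are endpoints. In $G^w$, this funnel is a separate component. By Lack-of-Self-Impact and Locality, $p_G(w)=p_{T_w}(w)=R_{T_w}(w)$. Lemma 3 yields
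$$
p_G(x)=s(x)+\sum_{(w,x)\in E}\rho(w,x)\,R_{T_w}(w)=R_G(x).
$$

**Case 2:** $x$ is a delegator.

The set $C$ is a core of $G^x$ with $m-1$ delegators. Hence $p_G(x)=p_{G^x}(x)=R_{G^x}(x)=R_G(x)$.

**Case 3:** $x$ is an endpoint and $C$ contains a delegator $a$.

Let $r$ be the total weight of the walks of positive length in $G$ from $a$ to $a$ that do not visit $a$ in between. Let $q$ be the total weight of the walks from $a$ to $x$ that do not return to $a$.

Take any $t\in A$. Add to $G$ a fresh funnel of value $t$, and give its root $b$ the proxies and labels of $a$. Call this graph $H$. Then $a$ and $b$ are twins in $H$.

The graph $H^b$ is the disjoint union of $G$ and the funnel. By Lack-of-Self-Impact and Locality,
$$
p_H(b)=t,\qquad p_{H^b}(x)=p_G(x). \tag{3}
$$

The graph $H^a$ has core $C$ with $m-1$ delegators, so the induction hypothesis applies to it. Every walk from the new funnel into $C$ passes through $b$ exactly once. Replacing the initial $b$ by $a$ turns the walks of $H^a$ from $b$ to $a$ into exactly those counted by $r$, and the walks from $b$ to $x$ into exactly those counted by $q$. Therefore
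$$
p_H(a)=p_{H^a}(a)=R_G(a)+tr,\qquad p_{H^a}(x)=R_{G^a}(x)+tq. \tag{4}
$$
Since $p$ is real-valued, all terms in (4) are finite.

By (3) and (4), $p_H(a)-p_H(b)=R_G(a)-(1-r)t$. Applying Suspension Monotonicity to $a$ and $b$, in both orders, we obtain for every $t\in A$
$$
(1-r)t\le R_G(a)\ \Longrightarrow\ p_G(x)\ge R_{G^a}(x)+tq, \tag{5}
$$
$$
(1-r)t\ge R_G(a)\ \Longrightarrow\ p_G(x)\le R_{G^a}(x)+tq. \tag{6}
$$

Suppose that $r<1$. Cutting walks at their successive visits to $a$ shows that the walks of $G$ ending in $a$ have total value $y=R_G(a)/(1-r)$. Implication (5) applies to all $t\le y$ in $A$, and (6) to all $t\ge y$ in $A$. By Lemma 4, we may take $t$ arbitrarily close to $y$ in each of them. Thus
$$
p_G(x)=R_{G^a}(x)+yq.
$$
The first term is the value of the walks to $x$ that avoid $a$. The second is the value of the remaining walks to $x$, cut at their last visit to $a$. Hence $p_G(x)=R_G(x)$.

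Suppose now that $r\ge1$. This is impossible under condition 1, where $r$ is a return probability and is at most the total rate of the ballot of $a$. The premise of (5) holds for all $t\in A$, and $A$ is unbounded, so $q=0$. Since rates are positive, there is no walk from $a$ to $x$.

As $r$ does not depend on $x$, the same argument applies to every endpoint in $C$. No edge leaves $C$, so $a$ reaches no endpoint, which is impossible under condition 2. Under condition 3, the induction hypothesis gives $p_G(x)=p_{G^a}(x)=R_{G^a}(x)=R_G(x)$. ∎

On unweighted graphs every type has total rate $\alpha<1$, so Lemmas 1 and 5 prove uniqueness.

For independence, each metric below violates the named axiom and satisfies the other five.

- *Endpoint Reassignment.* Fix a nonconstant positive function $c$ on the universe of voters. Compute $R$ with the rate of $(u,v)$ replaced by $\alpha\,c(v)/\sum_{(u,w)\in E}c(w)$. Every ballot has total rate $\alpha$ and twins have equal rates, so the proof of Lemma 2 gives the other five axioms. Gains are not always divided equally, so Endpoint Reassignment fails by Lemma 1.
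- *Origin of Endpoint Power.* Take the constant metric $1$.
- *Power of the Single User.* Take $2R$.
- *Lack-of-Self-Impact.* Take $R$ for endpoints and $R+1$ for delegators. Reassignments preserve the set of delegators, Origin of Endpoint Power evaluates only endpoints, and comparisons between twins are unchanged.
- *Locality.* Take $|V|\cdot R$. No other axiom compares graphs with different sets of voters.
- *Suspension Monotonicity.* Take $\mathsf{EVW}$, which is the metric $p^1$ from the proof of Theorem 1. It differs from $R$ at $x$ in the graph with edges $(a,c)$, $(c,a)$ and $(a,x)$. By uniqueness, it violates Suspension Monotonicity. ∎

### Proof of Theorem 3

Part (a) follows from Lemma 2 and the proof of Theorem 1, because every voter is tame. Part (b) follows from Lemmas 2 and 5. So does part (c), except for the existence of a second solution. Below, $\tau'$ is a type of size at least two.

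**A second solution in part (c).** A *trap* of $G$ is a nonempty strongly connected set of delegators that no edge leaves and in which every ballot has total rate one. Distinct traps are disjoint. The traps of $G^u$ are exactly the traps of $G$ that do not contain $u$.

Define modified rates $\rho_G$ as follows. If a voter has a proxy outside all traps, set the rates of their edges into traps to zero, and scale their other rates by a common factor that restores the total. Leave all other ballots unchanged. Let $p^*_G(v)$ be the total value of the walks ending in $v$ in $G^v$, computed with the rates $\rho_{G^v}$. This is finite, since total rates remain at most one.

Lack-of-Self-Impact, Locality and Power of the Single User are immediate. A voter who is an endpoint, or has one as a proxy, lies in no trap. The operations in the other two basic axioms therefore preserve the traps and the modified rates, and the new ballot in Origin of Endpoint Power is unmodified. These two axioms follow as in Lemma 2.

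For Suspension Monotonicity, take twins $u,v$ and an endpoint $x$ of $G$.

**Case 1:** Neither twin lies in a trap.

The graphs $G$, $G^u$ and $G^v$ have the same traps, so their modified rates agree on common edges. The twins have equal modified rates. The argument of Lemma 2 applies with $\rho_G$ in place of $\rho$.

**Case 2:** Both twins lie in traps.

They share a proxy, so they lie in the same trap $K$. The graphs $G^u$ and $G^v$ have the same traps, and no walk to $x$ meets $K$. Hence $p^*_{G^u}(x)=p^*_{G^v}(x)$.

**Case 3:** Exactly one twin, say $u$, lies in a trap $K$.

It suffices to show that $p^*_{G^u}(x)\le p^*_{G^v}(x)$ and $p^*_G(u)>p^*_G(v)$. Let $N$ be the set of voters outside all traps of $G$. Let $X$ be the random walk on $G^v$ with transition probabilities $\rho_{G^v}$, and let $Y$ be the one on $G^u$ with $\rho_{G^u}$. Each stops with the remaining probability.

Consider a voter in $N\setminus\{v\}$ who has a proxy in $N$. From there, both walks continue with the same probability. The walk $X$ moves only into $N$, while $Y$ moves only into $N\cup K$. Each edge into $N$ is at least as likely under $X$ as under $Y$. A walk to $x$ stays in $N\setminus\{v\}$, because no edge leaves a trap and all proxies of $v$ lie in $K$. This proves the first inequality.

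The same comparison lets us couple the walks so that, while they are together, whenever $X$ takes an edge into $N$, the walk $Y$ either takes that edge or enters $K$. If $X$ reaches $v$, it has stayed in $N$, so $Y$ reaches $v$ or enters $K$. From $v$, the walk $Y$ enters $K$ with probability one, since $v$ has the ballot of $u$. From $K$, it reaches $u$ with probability one.

Thus, from every starting voter, $Y$ reaches $u$ with at least the probability with which $X$ reaches $v$. From $u$, these probabilities are $1$ and $0$. Summing over starting voters, weighted by their stakes, gives the second inequality.

So $p^*$ is a solution. To see that it differs from $R$, take a type $\tau$ of size $d$ and total rate one. Let each of $d+1$ voters cast a ballot of type $\tau$ on the other $d$, so that they form a trap. Let a further voter cast a ballot of type $\tau'$ on one member of the trap and on fresh endpoints. Each of these endpoints has more power under $p^*$ than under $R$.

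**Part (d).** Let $\tau$ have size $d$ and total rate $\sigma>1$. Take a voter $w$ and layers $L_1,\dots,L_n$ of $d$ voters each, with the following ballots:

- For $i<n$, each voter of $L_i$ casts a ballot of type $\tau$ on $L_{i+1}$.
- Each voter of $L_n$ casts a ballot of type $\tau$ on $w$ and $d-1$ fresh endpoints.
- The voter $w$ casts a ballot of type $\tau'$ on one voter of $L_1$ and on fresh endpoints, one of which we call $x$.

This graph $G$ is draining. Let $c>0$ be the smallest rate occurring in $\tau$ or $\tau'$. The walks that start at $w$ and end at their first return to $w$ have total weight at least $c^2\sigma^{n-1}$, which exceeds one for large $n$. A walk may return to $w$ any number of times before moving to $x$, so $R_G(x)=\infty$. If a solution existed, Lemma 5 would make $R_G(x)$ finite. Hence there is none. ∎
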